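\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Z}{\mathfrak{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2.}}

\begin{document}
\begin{frontmatter}

\title{Dimension-free maximin two-sample testing of shape\\ for isotropic positive definite random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two independent samples, of sizes $n_1$ and $n_2$, of $d\times d$ positive definite matrices of the form $\Sigma_\ell^{1/2}\Z\Sigma_\ell^{1/2}$. The shapes $\Sigma_1,\Sigma_2$ have determinant one. The noise $\Z$ is orthogonally invariant; its law is otherwise arbitrary and may differ between the samples. We determine the maximin power against shapes at affine-invariant distance at least $\Delta$. With $N=n_1n_2/(n_1+n_2)$, it is the power of a chi-square test with $(d-1)(d+2)/2$ degrees of freedom and noncentrality $N\Delta^2d(d+1)/\{6(d+2)\}$, up to an error that vanishes as $N\to\infty$, uniformly in $d\ge2$ and $\Delta$. The detection boundary is therefore $\Delta\asymp N^{-1/2}$ in every dimension, without moment conditions, and a bounded number of matrices detects a fixed difference however large $d$ is. The bound is attained by a randomized, affine-invariant permutation test, whose finite-sample level is also guaranteed when the two laws are equal but not isotropic. A variant adapts to the noise level and attains the optimal order $\{d/(\nu N)\}^{1/2}$ for Wishart laws with integer $\nu\ge d$ degrees of freedom. The main tool is an estimator that recovers the shape in operator norm from a number of matrices that does not depend on $d$. In the same model, the Wishart kernel permutation test with any fixed bandwidth has worst-case power at most its level.
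\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Diffusion tensors, connectivity matrices and realized covariances take values in the cone $\cS_{++}^d$ of positive definite matrices. When two groups of such observations are compared, the difference of interest often lies in their principal directions \cite{SMT08,SDT10}. The Hankel-transform test of Luki\'c and Milo\v{s}evi\'c \cite{LM24} sees only eigenvalues. The Laplace-transform test of Luki\'c \cite{Lukic24} and the Wishart kernel test of Ouimet \cite{Ouimet26} also see orientation. Ouimet derives null limits in fixed dimension, under negative moment conditions on the determinant, and leaves local power and efficiency open. His simulations show that the choice of test matters. Against a rotated Wishart law with $d=2$ and $n_1=n_2=20$, the Wishart kernel test has power about $54\%$ and the Laplace-transform test about $94\%$.

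This raises a basic question. How small a change of orientation can be detected if nothing is known about the eigenvalues and $d$ may be far larger than the sample sizes? We answer it for isotropic laws, that is, laws of $\Sigma^{1/2}\Z\Sigma^{1/2}$ with $|\Sigma|=1$ and $\Z$ orthogonally invariant. These are the analogues on the cone of elliptical laws. They include the Wishart, inverse Wishart and matrix $F$ laws, sample covariances of elliptical vectors, and the spectral lognormal laws used in \cite{Ouimet26}. We call $\Sigma$ the shape.

The answer does not deteriorate with the dimension. Let $N=n_1n_2/(n_1+n_2)$ and let $\Delta$ be the affine-invariant distance between the two shapes. Theorem~\ref{thm:main} gives the best worst-case power up to an error that tends to zero as $N\to\infty$, uniformly in $d$. When $d\to\infty$ as well, at any rate, this power at level $\alpha$ is
\[
\Phi\big(N\Delta^2/6-z_{1-\alpha}\big)+o(1),
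\]
where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its $(1-\alpha)$-quantile. No such result holds for a shift in Euclidean space, where dispersed noise hides any fixed shift and the detection boundary grows with the dimension. On the cone, each matrix carries Fisher information of order $d$ in every direction, however dispersed its eigenvalues are. A chi-square statistic in the roughly $d^2/2$ available directions has fluctuations of order $d$. The two factors cancel.

We know of no earlier two-sample test on the cone whose power is guaranteed uniformly in the dimension and in the law of the eigenvalues. The eigenvector tests of \cite{SMT08,SDT10} rest on Gaussian matrix models in fixed dimension. High-dimensional results are available for vector data. Cai and Ma \cite{CM13} found the detection boundary $(d/n)^{1/2}$ for a Gaussian covariance matrix, and two-sample tests are studied in \cite{LC12,SF20}. For elliptical vectors, Tyler \cite{Tyler87} removed the radial law by keeping directions only; see \cite{PV16,Feng26} for high-dimensional tests of this type. Franks and Moitra \cite{FM20} and Lau and Ramachandran \cite{LR25} proved operator norm bounds for Tyler's estimator, the latter at the optimal sample size $n\asymp d$. The bounds of \cite{FORW} for square matrix normal data lose logarithmic factors in $d$.

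Our construction starts from Tyler's idea, with a direction replaced by a flag of subspaces. That the law of this flag does not depend on the noise is the classical mean value property of the Poisson kernel \cite{Furstenberg63}. The test statistic has the unbiased quadratic form of \cite{CQ10,Gretton12}. The difficulty is uniformity in $d$. The data must be standardized by a preliminary estimate that is accurate in operator norm, although only a few matrices are available. We start from the Grassmannian M-estimator of \cite{AMR08,CM22}, show that most of its eigenvalues are accurate, and remove the others by taking a harmonic mean of arithmetic means. This step is reminiscent of the series--parallel amplification of Moore and Shannon \cite{MS56}. The matching bound on power comes from a second moment computation with the exact constant, followed by an $L^2$ projection argument in the manner of \cite{Janson95}.

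Section~\ref{sec:def} defines the model and the tests, and Section~\ref{sec:main} states the results. Section~\ref{sec:comp} examines the Wishart kernel test in the same model, and Section~\ref{sec:outlook} concludes. Appendix~\ref{app:proofs} contains the proofs and Appendix~\ref{app:lemmas} the lemmas that they use.

\section{Definitions and notation}\label{sec:def}

Let $d\ge2$ and fix $\alpha\in(0,1)$. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The letters $C,c$ denote positive universal constants that may change from line to line. Let $\cS_0^d$ be the space of traceless symmetric matrices, and set
\[
D=\dim\cS_0^d=\frac{(d-1)(d+2)}2,\qquad \iota=\frac{d(d+1)}{6(d+2)}\in\Big[\frac d8,\frac d6\Big].
\]
The affine-invariant distance and the Thompson distance on $\cS_{++}^d$ are
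\[
\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F,\qquad \delta_\infty(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|.
\]
Both are unchanged by the congruences $A\mapsto gAg^\top$, $g$ invertible.

A \emph{shape} is a matrix $\Sigma\in\cS_{++}^d$ with $|\Sigma|=1$. A \emph{noise} is a random $\Z\in\cS_{++}^d$ such that $O\Z O^\top$ has the law of $\Z$ for every orthogonal $O$. The class of isotropic laws with shape $\Sigma$ is
\[
\cI(\Sigma)=\{\text{law of }\Sigma^{1/2}\Z\Sigma^{1/2}:\Z\text{ is a noise}\}.
\]
We observe two independent iid samples, of sizes $n_1,n_2$, from laws $P_1,P_2$ on $\cS_{++}^d$. We put $n=n_1+n_2$ and $N=n_1n_2/n$, so that $N\le\min(n_1,n_2)\le2N$. The hypotheses are
\[
\begin{aligned}
H_0&:\ P_1=P_2,\ \text{ or }\ P_1,P_2\in\cI(\Sigma)\text{ for one shape }\Sigma;\\
H_1(\Delta)&:\ P_1\in\cI(\Sigma_1),\ P_2\in\cI(\Sigma_2),\ \delta(\Sigma_1,\Sigma_2)\ge\Delta.
\end{aligned}
\]
Tests may be randomized. The benchmark is the noncentral chi-square power function
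\[
\beta_d(x)=\PP\{\chi^2_D(\iota x)>\chi^2_{D,1-\alpha}\},\qquad x\ge0.
\]
As $d\to\infty$ we have $\iota/\sqrt{2D}\to1/6$, and hence $\beta_d(x)\to\Phi(x/6-z_{1-\alpha})$. By Chebyshev's inequality, $\beta_d(x)\to1$ as $x\to\infty$, uniformly in $d$.

A \emph{flag} is a chain $F=(V_1\subset\dots\subset V_{d-1})$ of subspaces of $\mathbb R^d$ with $\dim V_k=k$. Let $\Pi(V)$ be the orthogonal projector on $V$, and write $\Pi_k=\Pi(V_k)$ and $\Pi^\perp=I-\Pi$. For $O\in SO(d)$, let $O_k$ be the matrix of its first $k$ columns and $F(O)$ the flag whose $k$th subspace they span. The flag is \emph{uniform} if $O$ is Haar distributed. For $X\in\cS_{++}^d$, let $\mu_X$ be the law of $X^{1/2}F$ with $F$ uniform. Equivalently, it is the law of the flag spanned by successive independent $\mathcal N(0,X)$ vectors. Any $g$ with $gg^\top$ proportional to $X$ may replace $X^{1/2}$. The score of $F=F(O)$ and its mean under $\mu_X$ are
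\[
R(F)=\sum_{k=1}^{d-1}\Big(\Pi_k-\frac kdI\Big)=O\,\mathrm{diag}\Big(\frac{d+1}2-j\Big)_{j=1}^d\,O^\top,\qquad M(X)=\int R\,\mathrm d\mu_X .
\]

We now define the test $\varphi$. Let $L=\lceil\log N\rceil$, $m=\lceil\sqrt N\rceil$ and $\alpha_N=\alpha-2/\binom{2L}{L}$. If $N$ is too small for the steps below to be defined, or if $\alpha_N\le0$, the test does not reject.
\begin{enumerate}
\item For each observation $\X_i$, draw independently a flag $F_i$ from $\mu_{\X_i}$.
\item Set aside $L$ blocks of $m$ flags from each sample, and apply the estimator of Theorem~\ref{thm:pilot} to each block. Reject if every $\delta_\infty$-distance between two estimates from the same sample is smaller than every such distance between estimates from different samples.
\item Let $\tS$ be the first of these estimates. Put $R_i=R(\tS^{-1/2}F_i)$ for the remaining observations. Let $n_1',n_2'$ be their numbers and $N'=n_1'n_2'/(n_1'+n_2')$. Compute
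\begin{equation}\label{eq:T}
T=\sum_{i\ne j}a_{ij}\langle R_i,R_j\rangle,\qquad
a_{ij}=\begin{cases}N'/\{n_\ell'(n_\ell'-1)\},&i,j\text{ both in sample }\ell,\\ -N'/(n_1'n_2'),&\text{otherwise.}\end{cases}
\end{equation}
Reject if the permutation $p$-value of $T$, with $\tS$ held fixed, is at most $\alpha_N$.
\end{enumerate}
The test $\varphi'$ is the same, except that the last step uses $R_i=M(\tS^{-1/2}\X_i\tS^{-1/2})$, the conditional mean of the previous score. The rejection probabilities of both tests are unchanged by a common congruence of the data.

\section{Main results}\label{sec:main}

We first record the classical fact that removes the noise. It shows in particular that an isotropic law has only one shape.

\begin{proposition}\label{prop:flag}
If $\X$ has a law in $\cI(\Sigma)$ and the conditional law of $F$ given $\X$ is $\mu_\X$, then $F\sim\mu_\Sigma$. The density of $\mu_\Sigma$ with respect to $\mu_I$ is
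\[
p_\Sigma(F(O))=\prod_{k=1}^{d-1}|O_k^\top\Sigma^{-1}O_k|^{-1}.
\]
\end{proposition}

The next result supplies the standardization. An estimator is equivariant if replacing each flag $F_i$ by $gF_i$, with $\det g=\pm1$, replaces $\tS$ by $g\tS g^\top$.

\begin{theorem}[Operator norm accuracy in any dimension]\label{thm:pilot}
For all $d\ge2$ and $m\ge C$ there is an equivariant shape estimator $\tS$ such that, for $m$ independent flags with law $\mu_\Sigma$,
\[
\PP\big\{\delta_\infty(\tS,\Sigma)>C\sqrt{t/m}\,\big\}\le Ce^{-t},\qquad 1\le t\le cm^{1/4}.
\]
\end{theorem}

We can now state the main theorem.

\begin{theorem}[Maximin power, uniformly in the dimension]\label{thm:main}
There is a function $\e_\alpha$, depending only on $\alpha$, with $\e_\alpha(N)\to0$ as $N\to\infty$, such that the following holds for all $d\ge2$ and all $n_1,n_2$.
\begin{enumerate}
\item[(a)] Under $H_0$, the test $\varphi$ rejects with probability at most $\alpha$.
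\item[(b)] If $P_1\in\cI(\Sigma_1)$ and $P_2\in\cI(\Sigma_2)$, it rejects with probability at least $\beta_d\{N\delta(\Sigma_1,\Sigma_2)^2\}-\e_\alpha(N)$.
\item[(c)] Let $\Delta>0$, and consider any test with level $\alpha$ whenever $P_1=P_2\in\cI(I)$. The infimum of its power, over pairs of isotropic laws with a common noise law and $\delta(\Sigma_1,\Sigma_2)=\Delta$, is at most $\beta_d(N\Delta^2)+\e_\alpha(N)$.
\end{enumerate}
Hence the maximin power for $H_0$ against $H_1(\Delta)$ differs from $\beta_d(N\Delta^2)$ by at most $\e_\alpha(N)$. In particular, for each $\gamma<1$ there is a constant $C_{\alpha,\gamma}$ such that $\varphi$ has power at least $\gamma$ against $H_1(C_{\alpha,\gamma}/\sqrt N)$, in every dimension, as soon as $N\ge C_{\alpha,\gamma}$.
\end{theorem}

\begin{remark}
With a common noise law, every alternative is a pure change of orientation in suitable coordinates. Indeed, by a congruence we may take $\Sigma_1=I$ and $\Sigma_2=\mathrm{diag}(e^{h_j})$ with $\sum_jh_j=0$. Choose a diagonal shape $A$ with $A_{j+1,j+1}=e^{h_j}A_{jj}$, indices being read cyclically. The congruence by $A^{1/2}$ sends $\Sigma_1$ to $A$ and $\Sigma_2$ to a cyclic permutation of $A$. For affine-invariant tests, (c) therefore holds even over pairs in which one law is an orthogonal conjugate of the other.
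\end{remark}

\begin{remark}
The proof uses the data only through the flags. Parts (a) and (b) thus remain true in the isotropic model when the eigenvalues of the noises have any joint law, provided that, given all these eigenvalues, the noises are independent and orthogonally invariant. Isotropy cannot simply be dropped. For diagonal shapes and diagonal lognormal noise, the problem is a Gaussian shift with unbounded variance, and no test has worst-case power above $\alpha$.
\end{remark}

Theorem~\ref{thm:main} concerns the worst noise. When the noise is light, smaller differences can be seen, and $\varphi'$ sees them without being told the noise level. For noises $\Z_1,\Z_2$, put
\[
\sigma^2=\max_{\ell=1,2}\EE\min\big[1,\log^2\{\lambda_{\max}(\Z_\ell)/\lambda_{\min}(\Z_\ell)\}\big].
\]

\begin{theorem}[Adaptation to the noise level]\label{thm:adapt}
The test $\varphi'$ has level $\alpha$ whenever $P_1=P_2$. For each $\gamma\in(\alpha,1)$ there are positive constants $C_{\alpha,\gamma}$ and $c_{\alpha,\gamma}$ such that, for all $d\ge2$:
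\begin{enumerate}
\item[(a)] If $N\ge C_{\alpha,\gamma}$ and $P_\ell\in\cI(\Sigma_\ell)$ with $\delta(\Sigma_1,\Sigma_2)>C_{\alpha,\gamma}\,\sigma/\sqrt N$, then $\varphi'$ has power at least $\gamma$.
\item[(b)] For Wishart laws with an integer number $\nu\ge d$ of degrees of freedom, $\sigma^2\le Cd/\nu$. Every test with level $\alpha$ under $P_1=P_2$ has power at most $\gamma$ against some pair of such laws whose shapes are at distance at least $c_{\alpha,\gamma}\{d/(\nu N)\}^{1/2}$.
\end{enumerate}
\end{theorem}

The order in (b) agrees with the Gaussian boundary of \cite{CM13} for $\nu N$ vectors. The test $\varphi'$ attains it without using the Wishart assumption.

\section{Comparison with the Wishart kernel test}\label{sec:comp}

For a bandwidth $b>0$, the statistic of \cite{Ouimet26} is the two-sample $V$-statistic with kernel proportional to
\[
\kappa_b(X,Y)=|X|^{1/(2b)}|Y|^{1/(2b)}|X+Y|^{-1/b-(d+1)/2}.
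\]
We evaluate it under the spectral lognormal noise
\begin{equation}\label{eq:lognormal}
\Z_\tau=O\,e^{\tau G}\,O^\top,
\end{equation}
where $G$ is diagonal with iid standard normal entries and $O$ is an independent Haar matrix. This family also yields the bound in Theorem~\ref{thm:main}(c).

\begin{proposition}\label{prop:kde}
Fix $d,n_1,n_2,b$ and any two shapes. If both samples have noise $\Z_\tau$, then the power of the level-$\alpha$ permutation test based on $\kappa_b$ has limit superior at most $\alpha$ as $\tau\to\infty$.
\end{proposition}

Under the same laws, the power of $\varphi$ does not depend on $\tau$. On the other hand, $\varphi$ cannot distinguish two isotropic laws with the same shape, whereas the Wishart kernel test is designed for arbitrary differences between densities. The two tests serve different purposes.

\section{Conclusion and outlook}\label{sec:outlook}

For isotropic laws on the cone, a change of shape becomes detectable at distance of order $N^{-1/2}$, whatever the dimension and the law of the eigenvalues, and the maximin power has an explicit form. The results are theoretical. The constants in Theorem~\ref{thm:pilot} have not been optimized, no rate is given for $\e_\alpha$, and no simulation was run.

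Three questions seem natural. The first is whether a nonrandomized test without sample splitting attains the same power. The second is the analogue for singular observations, which determine only a partial flag. The third is the exact maximin power for fixed $n_1,n_2$ as $d\to\infty$.

\begin{appendices}

\section{Proofs}\label{app:proofs}

We use concentration on the rotation group throughout. If $f$ is $a$-Lipschitz on $SO(d)^q$ for the Frobenius product metric, then, under Haar measure,
\begin{equation}\label{eq:conc}
\log\EE e^{\lambda(f-\EE f)}\le C\lambda^2a^2/d,\qquad\lambda\in\mathbb R.
\end{equation}
See \cite[Section~5.3]{Meckes19}; for $d=2$, use the logarithmic Sobolev inequality on the circle. In particular, the variance of $f$ is at most $Ca^2/d$. Lipschitz constants are obtained by differentiating along the curves $e^{s\omega}O$, with $\omega$ antisymmetric. We also use that the unit ball of a $k$-dimensional normed space has a $1/4$-net of size at most $9^k$, and that the supremum of a linear or bilinear form is at most twice its maximum absolute value over such nets.

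\subsection{Proof of Proposition~\ref{prop:flag}}

We may write $F=\Sigma^{1/2}\Z^{1/2}F'$ with $F'$ uniform and independent of $\Z$. The law of $\Z^{1/2}F'$ is orthogonally invariant. The orthogonal group acts transitively on flags, so this law is uniform and $F\sim\mu_\Sigma$.

Put $\theta_k=|O_k^\top\Sigma^{-1}O_k|$, with $\theta_0=\theta_d=1$. Given $V_{k-1}$, the line $V_k\cap V_{k-1}^\perp$ is spanned by a Gaussian vector whose covariance is the compression of $\Sigma$ to $V_{k-1}^\perp$. By the Schur complement formulas, this compression has determinant $\theta_{k-1}$, and the quadratic form of its inverse equals $\theta_k/\theta_{k-1}$ at a unit vector of the line. The line therefore has the angular Gaussian density $\theta_{k-1}^{-1/2}(\theta_k/\theta_{k-1})^{-(d-k+1)/2}$. The product of these densities over $k$ is $\prod_k\theta_k^{-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:pilot}}

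All three steps are equivariant, so we take $\Sigma=I$. By Lemma~\ref{lem:local}(ii), there is a universal $\e_0\le1/2$ such that $H\mapsto H-M(e^H)/\iota$ is a $1/2$-contraction in operator norm on $\{H\in\cS_0^d:\|H\|\le\e_0\}$. Fix universal constants $\eta\le\eta_0$, with $\eta_0$ as in Lemma~\ref{lem:grass}, and $K\ge3$ such that
\[
y:=3\eta-\log(1-2/K)\le\e_0/4.
\]

\step{1}{estimates with few inaccurate eigenvalues}
Use at most half of the flags to form $K^2$ disjoint blocks of size $q=\lfloor m/(2K^2)\rfloor$. Let $A_{ij}$, $1\le i,j\le K$, be the estimates \eqref{eq:grass} computed from these blocks. They are independent and orthogonally invariant in law. Let $\lambda_{ij}$ be the median eigenvalue of $A_{ij}$, by which we mean the $\lceil d/2\rceil$th largest. Let $Q_{ij}$ be the spectral projector of $A_{ij}$ for the eigenvalues outside $(e^{-\eta}\lambda_{ij},e^\eta\lambda_{ij})$. By Lemma~\ref{lem:grass}, with probability at least $1-Ce^{-c\sqrt m}$, all the $Q_{ij}$ have rank at most
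\[
r_0=\lfloor40\,d\,q^{-1/4}/\eta\rfloor.
\]
We work on this event. For $m\ge C$, the ratio $r_0/d$ is as small as we wish.

Divide each $A_{ij}$ by the median eigenvalue of $A_{11}^{-1}A_{ij}$. Before this division, the ratio $x^\top A_{ij}x/x^\top A_{11}x$ is within a factor $e^{2\eta}$ of $\lambda_{ij}/\lambda_{11}$ on $\ker Q_{11}\cap\ker Q_{ij}$. This subspace has codimension at most $2r_0<d/2$. By the Courant--Fischer theorem, the divisor is also within a factor $e^{2\eta}$ of $\lambda_{ij}/\lambda_{11}$. A common factor will not matter, so we take $\lambda_{11}=1$. The rescaled matrices then satisfy
\begin{equation}\label{eq:sandwich}
e^{-3\eta}(I-Q_{ij})\preceq A_{ij}\preceq e^{3\eta}I+\lambda Q_{ij}
\end{equation}
for some finite, random $\lambda$.

\step{2}{removal of the inaccurate eigenvalues}
Set
\[
S_i=\frac1K\sum_jA_{ij},\qquad S=\Big(\frac1K\sum_iS_i^{-1}\Big)^{-1},\qquad\overline\Sigma=|S|^{-1/d}S.
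\]
Let $Q_i$ be the projector on the sum over $j$ of the ranges of the $Q_{ij}$; its rank is at most $Kr_0$. We claim that, outside an event of probability $C\exp(-cm^{1/4})$,
\begin{equation}\label{eq:overlap}
\Big\|\sum_jQ_{ij}\Big\|\le2\quad\text{for all }i,\qquad\Big\|\sum_iQ_i\Big\|\le2.
\end{equation}
This is trivial if $r_0=0$. If $r_0\ge1$, then $d\ge cm^{1/4}$. Consider two distinct projectors $Q,Q'$ in one of these sums. Given their ranks, they are independent and uniformly distributed. For unit vectors $x,x'$ and a Haar matrix $O$, we have $\PP(\langle x,Ox'\rangle>u)\le e^{-du^2/2}$. Taking nets in the two ranges gives, for $m\ge C$,
\[
\PP(\|QQ'\|>1/K)\le2\cdot9^{2Kr_0}e^{-d/(8K^2)}\le2e^{-cd}.
\]
The norm of a sum of $K$ projectors equals that of their block Gram matrix, which is at most $1+(K-1)\max\|QQ'\|$. This proves the claim.

The lower bound in \eqref{eq:sandwich}, together with \eqref{eq:overlap}, gives $S_i\succeq e^{-y}I$. Hence $S^{-1}\preceq e^yI$. The upper bound in \eqref{eq:sandwich} gives $S_i\preceq e^{3\eta}I+\lambda Q_i$, and thus $S_i^{-1}\succeq e^{-3\eta}(I-Q_i)$. Averaging over $i$ and using \eqref{eq:overlap} again yields $S^{-1}\succeq e^{-y}I$. Consequently $\delta_\infty(\overline\Sigma,I)\le2y\le\e_0/2$.

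\step{3}{the rate}
Let $\overline R$ be the average of $R(\overline\Sigma^{-1/2}F_i)$ over the unused flags, of which there are at least $m/2$. Given $\overline\Sigma$, the flags $\overline\Sigma^{-1/2}F_i$ are iid with law $\mu_{e^{H_*}}$, where $H_*=-\log\overline\Sigma$ and $\|H_*\|\le\e_0/2$. By Lemma~\ref{lem:local}(iii), $x^\top\overline Rx$ is a $Cd/\sqrt m$-Lipschitz function of the underlying rotations, for each unit vector $x$. By \eqref{eq:conc} and a net on the unit sphere, with probability at least $1-e^{-t}$,
\[
\rho:=\|\overline R-M(e^{H_*})\|/\iota\le C\sqrt{(d+t)/(md)}\le C\sqrt{t/m}.
\]
For $m\ge C$ and $t\le cm^{1/4}$, this is at most $\e_0/4$.

Let $\widehat H$ be the solution of $M(e^H)=\overline R$ in $\cS_0^d$ with $\|H\|\le\e_0$. There is at most one, by the contraction property; put $\widehat H=0$ if there is none. The contraction $H\mapsto H-\{M(e^H)-\overline R\}/\iota$ maps the ball of radius $2\rho$ around $H_*$ into itself. So the solution exists and $\|\widehat H-H_*\|\le2\rho$. Define $\tS=\overline\Sigma^{1/2}e^{\widehat H}\overline\Sigma^{1/2}$. By Lemma~\ref{lem:local}(i),
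\[
\delta_\infty(\tS,I)=\delta_\infty(e^{\widehat H},e^{H_*})\le C\rho.
\]
For $t\le cm^{1/4}$, the exceptional events have total probability at most $Ce^{-t}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\step{1}{the level}
Under $H_0$, the flags of both samples are iid. This is clear if $P_1=P_2$, and follows from Proposition~\ref{prop:flag} otherwise. The $2L$ block estimates are then exchangeable. At most one split of them into two halves can satisfy the rejection rule in the second step of the test. Indeed, of two different splits, each separates a pair that the other keeps together, and the rule would make each of these two distances smaller than the other. That step therefore rejects with probability at most $2/\binom{2L}L$. Given the blocks, the remaining scores are iid, so the permutation step rejects with probability at most $\alpha_N$. This proves (a).

\step{2}{the power of $\varphi$}
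Apply Theorem~\ref{thm:pilot} with $t=m^{1/8}$. With probability tending to one, uniformly over the model, all $2L$ estimates are within $\e_N=Cm^{-7/16}$ of their targets in the distance $\delta_\infty$. We work on this event.

If $\delta_\infty(\Sigma_1,\Sigma_2)>4\e_N$, the second step of the test rejects. Otherwise, define $H_\ell\in\cS_0^d$ by $e^{H_\ell}=\tS^{-1/2}\Sigma_\ell\tS^{-1/2}$. Then $\|H_\ell\|\le5\e_N$, and Lemma~\ref{lem:local}(i) gives
\begin{equation}\label{eq:sep}
\|H_1-H_2\|_F\ge e^{-5\e_N}\delta(\Sigma_1,\Sigma_2).
\end{equation}
Given the blocks, the standardized flags of sample $\ell$ are iid with law $\mu_{e^{H_\ell}}$.

Every sequence of configurations with $N\to\infty$ has a subsequence along which $d$ is constant or tends to infinity, and $N'\|H_1-H_2\|_F^2$ converges in $[0,\infty]$. Lemma~\ref{lem:perm}(i) covers a finite limit. Lemma~\ref{lem:perm}(ii), with $\sigma=1$, covers an infinite one. The conditional power is therefore $\beta_d(N'\|H_1-H_2\|_F^2)+o(1)$, uniformly. The function $\beta_d$ is increasing and $N'/N\to1$. The same subsequence argument shows that $\beta_d\{(1-o(1))x\}=\beta_d(x)+o(1)$ uniformly in $d$ and $x$. Together with \eqref{eq:sep}, this proves (b).

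\step{3}{reduction of (c) to flags}
Fix the sample sizes, the dimension and a prior on pairs of shapes at distance $\Delta$. Let $\mathcal L$ be the prior average of the likelihood ratio of the two samples of flags with respect to $\mu_I^{\otimes n}$. Write $\EE_0$ for expectation under $\mu_I^{\otimes n}$.

Take a test as in (c) and apply it to matrices generated from flags by the kernel $\mathcal K_\tau$ of Lemma~\ref{lem:lognormal}. The result is a test on flags, of level $\alpha$ under $\mu_I^{\otimes n}$. By that lemma and dominated convergence, its average power differs from that of the original test under the noise $\Z_\tau$ by a quantity that vanishes as $\tau\to\infty$. A level-$\alpha$ test $\psi$ on flags satisfies $\EE_0(\psi\mathcal L)\le u\alpha+\EE_0(\mathcal L-u)_+$ for each $u\ge0$. Hence the infimum in (c) is at most
\begin{equation}\label{eq:NP}
u\alpha+\EE_0(\mathcal L-u)_+.
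\end{equation}
It suffices to consider sequences with $N\to\infty$ and $N\Delta^2\to x<\infty$, along which $d$ is constant or tends to infinity. In particular, $\Delta\to0$.

\step{4}{the second moment}
Let $H$ be uniform on the sphere of radius $\Delta$ in $\cS_0^d$. Concentration on this sphere and a net in $\mathbb R^d$ give $\EE\|H\|\le C\Delta/\sqrt d$. We condition $H$ on the event
\[
\|H\|\le\kappa:=\Delta^{3/4}/\sqrt d,
\]
whose probability tends to one. Put $a_\ell=N/n_\ell$, so that $a_1+a_2=1$, and take $\Sigma_1=e^{a_1H}$ and $\Sigma_2=e^{-a_2H}$. These shapes are at distance $\Delta$.

Let $H'$ be an independent copy of $H$. Since $n_1a_1^2+n_2a_2^2=N$, the notation of Lemma~\ref{lem:overlap} gives
\[
\EE_0\mathcal L^2=\EE\exp\{\iota N\langle H,H'\rangle+J\},\qquad J=n_1\varrho(a_1H,a_1H')+n_2\varrho(-a_2H,-a_2H').
\]
The prior is rotation invariant, so we may replace $H'$ by $OH'O^\top$ with an independent Haar matrix $O$. By Lemma~\ref{lem:overlap}, $J$ has nonpositive mean as a function of $O$, and its Lipschitz constant is at most
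\[
C(n_1a_1^3+n_2a_2^3)\,d\kappa^2\Delta\le CN\Delta^{5/2}\longrightarrow0.
\]
By \eqref{eq:conc}, $\limsup\EE e^{qJ}\le1$ for each fixed $q>0$. Let $\theta,\theta'$ be independent uniform unit vectors of $\mathbb R^D$. H\"older's inequality and removal of the conditioning give, for each $p>1$,
\[
\limsup\EE_0\mathcal L^2\le\limsup\big[\EE\exp\{p\,\iota N\Delta^2\langle\theta,\theta'\rangle\}\big]^{1/p}.
\]

Let $W_x$ be as in Lemma~\ref{lem:perm}, and let $\ell_x$ be the density of its law with respect to that of $W_0$. If $d$ is constant, $\ell_x$ is the likelihood ratio of $\mathcal N(\sqrt{\iota x}\,\theta,\mathrm{Id})$ to $\mathcal N(0,\mathrm{Id})$, averaged over $\theta$. In that case $\EE\ell_x(W_0)^2=\EE e^{\iota x\langle\theta,\theta'\rangle}$. If $d\to\infty$, then $\EE\ell_x(W_0)^2=e^{x^2/36}$, while $\EE e^{s\langle\theta,\theta'\rangle}\le e^{s^2/(2D)}$ and $\iota^2/(2D)\to1/36$. Letting $p\downarrow1$, we obtain in both cases
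\begin{equation}\label{eq:second}
\limsup\EE_0\mathcal L^2\le\EE\ell_x(W_0)^2.
\end{equation}

\step{5}{the exact bound}
Let $T$ be the statistic \eqref{eq:T} computed from all the scores $R(F_i)$, without standardization, and put $T^*=T/(\iota\sqrt{2D})$. By Lemma~\ref{lem:perm}(i), $T^*$ converges in law to $W_0$ under the null and to $W_x$ under the mixture. Let $f$ be bounded and continuous. Expanding the square and using \eqref{eq:second},
\[
\limsup\EE_0\{\mathcal L-f(T^*)\}^2\le\EE\{\ell_x(W_0)-f(W_0)\}^2.
\]
The right-hand side can be made arbitrarily small by the choice of $f$. It follows that
\[
\limsup\EE_0(\mathcal L-u)_+\le\EE\{\ell_x(W_0)-u\}_+ .
\]
The function $\ell_x$ is nondecreasing. Take for $u$ its value at the $(1-\alpha)$-quantile $w$ of $W_0$. Then the limit superior of \eqref{eq:NP} is at most $\PP(W_x>w)=\lim\beta_d(N\Delta^2)$. This proves (c). The last two assertions of the theorem follow from (a)--(c) and the properties of $\beta_d$. \qed

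\subsection{Proof of Theorem~\ref{thm:adapt}}

The level is obtained as in Step 1 of the previous proof. For (a), it is enough to show that the power tends to one along every sequence with $N\to\infty$, $\Sigma_1\ne\Sigma_2$ and $\sigma^2/\{N\delta(\Sigma_1,\Sigma_2)^2\}\to0$. Repeat Step 2 of that proof up to \eqref{eq:sep}. Given the blocks, the standardized observations of sample $\ell$ have the law of $e^{H_\ell/2}\Z_\ell e^{H_\ell/2}$. Lemma~\ref{lem:local}(iv) and Lemma~\ref{lem:perm}(ii) then show that the $p$-value tends to zero in probability.

For (b), the singular values of a $\nu\times d$ standard Gaussian matrix are all within $\sqrt d+u$ of $\sqrt\nu$ with probability at least $1-2e^{-u^2/2}$ \cite[Theorem~II.13]{DS01}. Integrating this bound gives $\sigma^2\le Cd/\nu$.

For the lower bound, suppose that $n_1\le n_2$ and put $\Delta=\zeta\{d/(\nu n_1)\}^{1/2}\le\zeta$, with $\zeta>0$ small. Fix $A_0\in\cS_0^d$ with $\|A_0\|_F=\Delta$ and $\|A_0\|^2\le2\Delta^2/d$, and let $A=OA_0O^\top$ with $O$ Haar. Give the first sample the scale matrix $I+A$ and the second the scale matrix $I$. The shapes are at distance at least $\Delta/2$. Let $\mathcal L$ be the averaged likelihood ratio with respect to two samples with scale $I$, and let $A'$ be an independent copy of $A$. A Gaussian integral gives
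\[
\EE_0\mathcal L^2=\EE|I-AA'|^{-\nu n_1/2}\le\EE\exp\Big\{\frac{\nu n_1}2\big(\langle A,A'\rangle+\|AA'\|_F^2\big)\Big\}.
\]
Here $\|AA'\|_F^2\le2\Delta^4/d$. Also, $\langle A,A'\rangle$ is centered and $C\Delta^2/\sqrt d$-Lipschitz in $O$. By \eqref{eq:conc}, $\EE_0\mathcal L^2\le e^{C\zeta^4}$. The average power of a level-$\alpha$ test is thus at most $\alpha+(e^{C\zeta^4}-1)^{1/2}$, which is below $\gamma$ for small $\zeta$. Since $n_1\le2N$, this proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:kde}}

Write the noise of observation $i$ as $O^{(i)}e^{\tau G_i}O^{(i)\top}$, and let $\tau\to\infty$ with these rotations and the $G_i$ fixed. Put $s_i=\tr(G_i)$ and $t_{ii}=s_i$. For $i\ne j$, let $t_{ij}$ be the sum of the $d$ largest among the $2d$ diagonal entries of $G_i$ and $G_j$. Expand $|\X_i+\X_j|$ by the Cauchy--Binet formula. All the minors involved are almost surely nonzero, so
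\[
\tau^{-1}\log\kappa_b(\X_i,\X_j)\longrightarrow e_{ij}=\frac{s_i+s_j}{2b}-\Big(\frac1b+\frac{d+1}2\Big)t_{ij}.
\]
For each ordering of the Gaussian entries, $e_{ij}$ is a linear form in which exactly the entries of $G_i$ and $G_j$ have nonzero coefficients. Hence the $e_{ij}$, $i\le j$, are almost surely distinct.

The difference between a permuted statistic and the observed one is a fixed linear combination of the $\kappa_b(\X_i,\X_j)$. Unless all its coefficients vanish, its sign is eventually that of the nonzero coefficient with the largest $e_{ij}$. So the $p$-value is eventually equal to a function of the $G_i$ alone, and this function does not depend on the shapes. When the shapes coincide, the test has level $\alpha$. The claim follows by dominated convergence. \qed

\section{Technical lemmas}\label{app:lemmas}

Below, $\|\cdot\|_*$ is either the operator norm or the Frobenius norm, and $\delta_*$ is the corresponding distance. For a flag $F$ and a square matrix $B$, let
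\[
\Lambda_F(B)=\frac12\sum_{k=1}^{d-1}\big(\Pi_k^\perp B\,\Pi_k+\Pi_kB^\top\Pi_k^\perp\big).
\]
This map is self-adjoint on symmetric matrices, and $\|\Lambda_F(B)\|_*\le d\|B\|_*$. The \emph{velocity} of a smooth curve $g_s$ of invertible matrices is $\Xi=2\dot g_sg_s^{-1}$.

The first lemma collects the elementary calculus of flags.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(i)] Writing $\Pi=\Pi(g_sV)$, we have $\dot\Pi=\frac12(\Pi^\perp\Xi\,\Pi+\Pi\,\Xi^\top\Pi^\perp)$. Hence $\frac{\mathrm d}{\mathrm ds}R(g_sF)=\Lambda_{g_sF}(\Xi)$.
\item[(ii)] If $\|g-I\|\le1/2$, then $\|\Pi(gV)-\Pi(V)\|_*\le C\|g-I\|_*$ and
\[
\|\Lambda_{gF}(B)-\Lambda_F(B)\|_*\le Cd\min\{\|g-I\|\,\|B\|_*,\ \|g-I\|_*\|B\|\}.
\]
\item[(iii)] If $g_s=e^{H_s/2}$ with $H_s$ symmetric and $\|H_s\|\le\e\le1/2$, then $\|g_s-I\|\le\e$ and $\|\Xi-\dot H_s\|_*\le C\e\|\dot H_s\|_*$.
\item[(iv)] If $F$ is uniform and $B\in\cS_0^d$, then $\EE R(F)=0$ and
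\[
\EE\langle R(F),B\rangle^2=\iota\|B\|_F^2,\qquad\EE\Lambda_F(B)=\iota B,\qquad\EE\|\Pi_k^\perp B\,\Pi_k\|_F^2=\frac{k(d-k)}{2D}\|B\|_F^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), differentiate $Y(Y^\top Y)^{-1}Y^\top$ with $\dot Y=\Xi Y/2$. For (ii), integrate (i) along $I+s(g-I)$, and use $\|ABA'\|_*\le\|A\|\,\|B\|_*\|A'\|$. Part (iii) follows from the formula $\Xi=\int_0^1e^{uH_s/2}\dot H_se^{-uH_s/2}\,\mathrm du$.

For (iv), the action of $SO(d)$ on $\cS_0^d$ is irreducible, so every self-adjoint operator commuting with it is scalar. Thus $\EE\langle O^\top BO,B'\rangle^2=\|B\|_F^2\|B'\|_F^2/D$ for $B'\in\cS_0^d$. Since $\|R(F)\|_F^2=d(d^2-1)/12=\iota D$, the first identity follows. Each off-diagonal entry of $O^\top BO$ has second moment $\|B\|_F^2/(2D)$, which gives the third. The second follows by summing the third over $k$, because $\sum_kk(d-k)=2\iota D$.
\end{proof}

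The next lemma describes the scores near the identity. It is essential that only the operator norm of $H$ is required to be small.

\begin{lemma}\label{lem:local}
Let $H,H'\in\cS_0^d$ have operator norm at most $\e\le1/2$, and put $g=e^{H/2}$.
\begin{enumerate}
\item[(i)] $\delta_*(e^H,e^{H'})\le e^\e\|H-H'\|_*$.
\item[(ii)] $\|M(e^H)-M(e^{H'})-\iota(H-H')\|_*\le C\e\iota\|H-H'\|_*$.
\item[(iii)] The map $O\mapsto R(gF(O))$ is $Cd$-Lipschitz. Under Haar measure, its covariance operator is within $C\e\iota$ of $\iota\,\mathrm{Id}$ in operator norm.
\item[(iv)] For a noise $\Z$, the matrix $M(g\Z g)$ has mean $M(e^H)$. Its covariance operator has norm at most $C\iota\,\EE\min(1,s^2)$, where $s=\log\{\lambda_{\max}(\Z)/\lambda_{\min}(\Z)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_u$ be the segment from $H'$ to $H$. The speed of $e^{H_u}$ for $\delta_*$ is the norm of $\int_{-1/2}^{1/2}e^{vH_u}\dot H_ue^{-vH_u}\,\mathrm dv$, which proves (i). By Lemma~\ref{lem:calc}, the derivative of $M(e^{H_u})$ is $\iota\dot H_u$ up to an error of norm $Cd\e\|\dot H_u\|_*$. This proves (ii).

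Along $e^{u\omega}O$, the derivative of $R(gF(O))$ is $2\Lambda_{gF}(g\omega g^{-1})$. It has Frobenius norm at most $Cd\|\omega\|_F$, and it differs from its value for $g=I$ by at most $Cd\e\|\omega\|_F$. By \eqref{eq:conc}, for $\|B\|_F=1$, the standard deviation of $\langle B,R(gF)-R(F)\rangle$ is at most $C\e\sqrt d$. Part (iii) follows from Lemma~\ref{lem:calc}(iv).

For (iv), condition on the eigenvalues and write $\Z=OZ_0O^\top$ with $O$ Haar. By Proposition~\ref{prop:flag}, the conditional mean is $M(e^H)$ whatever $Z_0$ is. So only the conditional variance has to be bounded. The matrix $M(g\Z g)$ is the average of $R(gOZ_0^{1/2}F)$ over a uniform flag $F$, and is therefore $Cd$-Lipschitz in $O$. If $s\le1$, rescale $Z_0$ so that $\|\log Z_0\|\le s$, and average $R(gYF)$ instead, with $Y=OZ_0^{1/2}O^\top$. Along $e^{u\omega}O$, we have $\dot Y=\omega(Y-I)-(Y-I)\omega$. The velocity of $gY$ thus has Frobenius norm at most $Cs\|\omega\|_F$, and the Lipschitz constant is at most $Cds$. We conclude by \eqref{eq:conc}.
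\end{proof}

We turn to the Grassmannian M-estimator. Let $r=\lfloor d/2\rfloor$. For almost every collection of $q>d^2/\{r(d-r)\}$ subspaces $V^{(1)},\dots,V^{(q)}$ of dimension $r$, there is a unique shape $A$ such that
\begin{equation}\label{eq:grass}
\frac1q\sum_{i=1}^q\Pi(A^{-1/2}V^{(i)})=\frac rd\,I;
\end{equation}
see \cite[Theorem~4]{AMR08} and \cite{CM22}. Any $q\ge5$ will do, and uniqueness makes $A$ equivariant. We apply this to the $r$-dimensional subspaces of $q$ flags.

\begin{lemma}\label{lem:grass}
There is a universal $\eta_0\in(0,1/2]$ with the following property. Let $0<\eta\le\eta_0$ and $q\ge C$, and let the $V^{(i)}$ be independent and uniform. With probability at least $1-Ce^{-c\sqrt q}$, at most $40dq^{-1/4}/\eta$ eigenvalues of $\log A$ are at distance $\eta$ or more from their median.
\end{lemma}

\begin{proof}
Write $\Pi^{(i)}=\Pi(V^{(i)})$, and let $B_0$ denote the traceless part of $B$. For symmetric $B,B'$ of operator norm at most one, the quantities
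\[
\frac1q\sum_i\langle B,\Pi^{(i)}\rangle\qquad\text{and}\qquad\frac1q\sum_i\langle\Pi^{(i)\perp}B\,\Pi^{(i)},\Pi^{(i)\perp}B'\,\Pi^{(i)}\rangle
\]
are $C\sqrt{d/q}$-Lipschitz functions of the underlying rotations. By \eqref{eq:conc}, each deviates from its mean by more than $dq^{-1/4}/2$ with probability at most $2\exp(-c\sqrt q\,d^2)$. The operator norm ball has a $1/4$-net of size $e^{Cd^2}$. Moreover, $r(d-r)/(2D)\ge1/5$. Hence, with the stated probability, every symmetric $B$ satisfies
\begin{equation}\label{eq:unif}
\Big|\frac1q\sum_i\Big\langle B,\Pi^{(i)}-\frac rdI\Big\rangle\Big|\le dq^{-1/4}\|B\|,\qquad
\frac1q\sum_i\|\Pi^{(i)\perp}B\,\Pi^{(i)}\|_F^2\ge\frac15\|B_0\|_F^2-dq^{-1/4}\|B\|^2.
\end{equation}

Let $H=-\log A$. Let $B$ be obtained from $H$ by subtracting the median eigenvalue and then truncating the eigenvalues to $[-\eta,\eta]$. The eigenvalues $b_j$ of $B$ and $e_j$ of $H-B$ are nondecreasing functions of those of $H$. For any subspace $V$, put $\Pi=\Pi(e^{\{B+s(H-B)\}/2}V)$. In an eigenbasis of $H$, Lemma~\ref{lem:calc}(i) and $\Pi^2=\Pi$ give
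\[
\frac{\mathrm d}{\mathrm ds}\langle B,\Pi\rangle=\tr\{B\,\Pi^\perp(H-B)\Pi\}=\frac12\sum_{j,k}\Pi_{jk}^2(b_j-b_k)(e_j-e_k)\ge0.
\]
Thus $\langle B,\Pi(e^{H/2}V)\rangle\ge\langle B,\Pi(e^{B/2}V)\rangle$.

Next, with $\Pi=\Pi(e^{sB/2}V)$ and $0\le s\le1$, the derivative of $\langle B,\Pi\rangle$ is $\|\Pi^\perp B\,\Pi\|_F^2$. By Lemma~\ref{lem:calc}(ii), this differs from its value at $s=0$ by at most $C\eta\|B\|_F^2$. Combining these two facts with \eqref{eq:grass} and \eqref{eq:unif},
\[
0=\frac1q\sum_i\Big\langle B,\Pi(e^{H/2}V^{(i)})-\frac rdI\Big\rangle\ge\frac15\|B_0\|_F^2-C\eta\|B\|_F^2-2\eta\,dq^{-1/4}.
\]
Zero is a median of the $b_j$, and the mean is within one standard deviation of any median. Therefore $\|B\|_F^2\le2\|B_0\|_F^2$. For small $\eta_0$ we obtain $\|B\|_F^2\le40\eta\,dq^{-1/4}$. Each eigenvalue to be counted contributes $\eta^2$ to $\|B\|_F^2$, which proves the lemma.
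\end{proof}

The fourth lemma treats the permutation step. We drop the primes in \eqref{eq:T}.

\begin{lemma}\label{lem:perm}
Consider a sequence of designs with $N\to\infty$. Let $H_1,H_2\in\cS_0^d$ be deterministic, with $\|H_\ell\|\le\e\to0$, and put $x_N=N\|H_1-H_2\|_F^2$. Let the $R_i\in\cS_0^d$ be independent.
\begin{enumerate}
\item[(i)] Suppose that $R_i=R(F_i)$ with $F_i\sim\mu_{e^{H_\ell}}$ in sample $\ell$, that $x_N\to x<\infty$, and that $d$ is constant or tends to infinity. Then $T/(\iota\sqrt{2D})$ converges in law to $W_x$, where
\[
W_x\sim\{\chi_D^2(\iota x)-D\}/\sqrt{2D}\quad(d\text{ constant}),\qquad W_x\sim\mathcal N(x/6,1)\quad(d\to\infty).
\]
The power of the permutation test at levels $\alpha_N\to\alpha$ is $\beta_d(x_N)+o(1)$.
\item[(ii)] Suppose that, in sample $\ell$, $R_i$ has mean $M(e^{H_\ell})$ and covariance operator of norm at most $C\iota\sigma^2$. If $x_N>0$ and $\sigma^2/x_N\to0$, the permutation $p$-value tends to zero in probability.
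\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_i=\sqrt N/n_1$ in the first sample and $w_i=-\sqrt N/n_2$ in the second. Then $\sum w_i=0$, $\sum w_i^2=1$ and $|w_i|\le N^{-1/2}$. Define
\[
\xi_i=\iota^{-1/2}(R_i-\EE R_i),\qquad v=\sqrt{N/\iota}\,\{M(e^{H_1})-M(e^{H_2})\},\qquad\zeta_i=\xi_i+w_iv.
\]
By Lemma~\ref{lem:local}(ii), $\|v\|_F^2=\{1+o(1)\}\iota x_N$.

The vector $R_i-\sqrt\iota\,\zeta_i$ does not depend on $i$, and the rows of $(a_{ij})$, with $a_{ii}=0$, sum to zero. So for any permutation $\pi$ of the labels, the permuted statistic satisfies $T^\pi/\iota=\sum_{i\ne j}a^\pi_{ij}\langle\zeta_i,\zeta_j\rangle$. Moreover, $a^\pi_{ij}=w_i^\pi w_j^\pi\{1+O(1/N)\}$ for $i\ne j$. For a fixed symmetric array $b$ with zero diagonal, independence gives
\begin{equation}\label{eq:var}
\EE\sum_{i,j}b_{ij}\langle\zeta_i,\zeta_j\rangle=(w^\top bw)\|v\|_F^2,\qquad
\mathsf{Var}\sum_{i,j}b_{ij}\langle\zeta_i,\zeta_j\rangle\le C\|b\|_F^2\big(\sigma^2\|v\|_F^2+\sigma^4D\big),
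\end{equation}
where $\sigma=1$ in case (i), by Lemma~\ref{lem:local}(iii). We have $w^\top aw=1$ and $w^\top a^\pi w=\langle w,w^\pi\rangle^2+O(1/N)$. For uniform $\pi$, $\EE\langle w,w^\pi\rangle^2=1/(n-1)$.

In case (ii), $\sigma^2d/\|v\|_F^2\to0$. By \eqref{eq:var}, $T/(\iota\|v\|_F^2)\to1$ and $T^\pi/(\iota\|v\|_F^2)\to0$ in probability. The expected $p$-value is $\PP(T^\pi\ge T)$, so it tends to zero.

In case (i), $\|v\|_F^2=O(d)$. By \eqref{eq:var}, $T^\pi/(\iota\sqrt{2D})=Q(w^\pi)+o_{\PP}(1)$, uniformly in $\pi$, where
\[
Q(u)=(2D)^{-1/2}\sum_{i\ne j}u_iu_j\langle\zeta_i,\zeta_j\rangle.
\]
Fix two rearrangements $u,u'$ of $w$ and a function $f$ on $\mathbb R^2$ with bounded derivatives up to order three. In $\EE f\{Q(u),Q(u')\}$, replace the $\xi_i$ one at a time by independent standard Gaussian elements $\gamma_i$ of $\cS_0^d$.

Each $Q(u)$ is affine in $\xi_i$, with linear part $2u_i\langle\xi_i,S\rangle/\sqrt{2D}$, where $S=\sum_{j\ne i}u_j\zeta_j$. By Lemma~\ref{lem:local}(iii) and \eqref{eq:conc}, the linear marginals of the $\xi_j$ are sub-Gaussian with a universal constant. It follows that $\EE\|S\|_F^4=O(D^2)$ at every stage of the replacement. The covariance of $\xi_i$ is within $C\e$ of the identity. Taylor's formula therefore bounds the effect of the $i$th replacement by $O\{(u_i^2+u_i'^2)(\e+N^{-1/2})\}$. The total effect tends to zero, uniformly in $u,u'$.

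After the replacement,
\[
\sqrt{2D}\,Q(u)=\Big\|\sum_iu_i\gamma_i+\langle u,w\rangle v\Big\|_F^2-\sum_iu_i^2\|\gamma_i+w_iv\|_F^2.
\]
The last sum has mean $D+O(d/N)$ and variance $O(D/N)$. Taking $u=w$ gives the limit $W_x$.

Now let $u=w^\pi$ and $u'=w^{\pi'}$, with $\pi,\pi'$ independent and uniform. The inner products between $u$, $u'$ and $w$ tend to zero in probability, so the terms involving $v$ are $o_{\PP}(\sqrt D)$. With $\rho=\langle u,u'\rangle$ and $\Gamma=\sum u_i\gamma_i$, write $\sum u_i'\gamma_i=\rho\Gamma+\sqrt{1-\rho^2}\,\Gamma'$, where $\Gamma'$ is an independent copy of $\Gamma$. Its squared norm differs from $\|\Gamma'\|_F^2$ by $O_{\PP}(|\rho|\sqrt D)$. Hence $(Q(u),Q(u'))$ converges to two independent copies of $W_0$.

As in Hoeffding's argument \cite{Hoeffding52}, the mean and variance of the permutation distribution function at any point then converge to the distribution function of $W_0$ and to zero, respectively. This limit is continuous, so the convergence is uniform in probability. The statement on power follows.
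\end{proof}

The fifth lemma controls the overlap of two flag likelihoods.

\begin{lemma}\label{lem:overlap}
Let $A,B\in\cS_0^d$ have operator norms at most $\kappa\le1/2$ and Frobenius norms at most $t$. With $F$ uniform, put
\[
\varrho(A,B)=\log\EE\{p_{e^A}(F)\,p_{e^B}(F)\}-\iota\langle A,B\rangle.
\]
The function $O\mapsto\varrho(A,OBO^\top)$ on $SO(d)$ has nonpositive mean and is $Cd\kappa^2t$-Lipschitz.
\end{lemma}

\begin{proof}
For each flag $F$, the Haar average of $p_{Oe^BO^\top}(F)=p_{e^B}(O^\top F)$ equals one. The average of $\langle A,OBO^\top\rangle$ is zero. The first assertion follows from Jensen's inequality.

Put $l_A=\log p_{e^A}$. When the flag moves with velocity $\Xi$, Proposition~\ref{prop:flag} shows that the derivative of $l_A$ is
\begin{equation}\label{eq:dl}
-\sum_k\tr\big\{(O_k^\top e^{-A}O_k)^{-1}O_k^\top e^{-A}\Pi_k^\perp\,\Xi\,O_k\big\}=\langle A,\Lambda_F(\Xi)\rangle+O(d\kappa t\|\Xi\|_F).
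\end{equation}
Here we used $(O_k^\top e^{-A}O_k)^{-1}=I+O(\kappa)$ in operator norm, and $O_k^\top e^{-A}\Pi_k^\perp=-O_k^\top A\Pi_k^\perp+O(\kappa t)$ in Frobenius norm. In particular, $l_A$ and $l_B$ are $Cdt$-Lipschitz on $SO(d)$.

Let $B_s=e^{s\omega}Be^{-s\omega}$, so that $\|\dot B\|_F\le2\kappa\|\omega\|_F$. We have $\EE(p_{e^A}p_{e^{B_s}})=\EE\exp l_A(e^{B_s/2}F)$. Let $\widetilde\EE$ be the expectation under the density proportional to $\exp(l_A+l_B)$. By \eqref{eq:dl} and Lemma~\ref{lem:calc}(iii), at $s=0$,
\[
\frac{\mathrm d}{\mathrm ds}\log\EE(p_{e^A}p_{e^{B_s}})=\widetilde\EE f+O(d\kappa t\|\dot B\|_F),\qquad f=\langle\Lambda_F(A),\dot B\rangle.
\]
By Lemma~\ref{lem:calc}, $\EE f=\iota\langle A,\dot B\rangle$, and $f$ is $a$-Lipschitz with $a=Cd\kappa\|\dot B\|_F$.

Let $h$ be the centered version of $l_A+l_B$; it is $b$-Lipschitz with $b=Cdt$. Since $\EE e^h\ge1$, Jensen's inequality and \eqref{eq:conc} give
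\[
\lambda(\widetilde\EE f-\EE f)\le\log\EE e^{\lambda(f-\EE f)+h}\le C(|\lambda|a+b)^2/d.
\]
Taking $\lambda=\pm b/a$ yields $|\widetilde\EE f-\EE f|\le Cab/d\le Cd\kappa t\|\dot B\|_F$. So the derivative of $\varrho(A,B_s)$ at $s=0$ is at most $Cd\kappa^2t\|\omega\|_F$ in absolute value. The same argument applies at every conjugate of $B$.
\end{proof}

The last lemma shows that, under widely dispersed lognormal noise, a matrix is no more informative than a flag. Let $P_{\tau,\Sigma}$ be the law of $\Sigma^{1/2}\Z_\tau\Sigma^{1/2}$, with $\Z_\tau$ as in \eqref{eq:lognormal}. Let $\mathcal K_\tau$ be the Markov kernel that sends $F(O)$ to $Oe^{\tau G^\downarrow}O^\top$, where $G^\downarrow$ is $G$ with its entries in decreasing order.

\begin{lemma}\label{lem:lognormal}
We have $\mathcal K_\tau\mu_I=P_{\tau,I}$. For each shape $\Sigma$, the total variation distance between $\mathcal K_\tau\mu_\Sigma$ and $P_{\tau,\Sigma}$ tends to zero as $\tau\to\infty$.
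\end{lemma}

\begin{proof}
The first statement is clear. Let $h_1>\dots>h_d$ be the logarithms of the eigenvalues of $X$. By the Jacobian of the spectral decomposition, the density of $P_{\tau,I}$ with respect to the congruence-invariant measure $|X|^{-(d+1)/2}\,\mathrm dX$ is proportional to
\[
f_\tau(X)=\exp\Big(-\frac1{2\tau^2}\sum_jh_j^2\Big)\prod_{i<j}\Big\{\sinh\frac{h_i-h_j}2\Big\}^{-1}.
\]
With respect to $P_{\tau,I}$, the law $P_{\tau,\Sigma}$ thus has density $f_\tau(\Sigma^{-1/2}X\Sigma^{-1/2})/f_\tau(X)$. The law $\mathcal K_\tau\mu_\Sigma$ has density $p_\Sigma(F)$, where $F$ is the flag of ordered eigenvectors of $X$.

Take $X=Oe^{\tau G^\downarrow}O^\top$, and let $\tau\to\infty$ with $O$ and $G$ fixed. Let $h_j'$ be the ordered logarithms of the eigenvalues of $\Sigma^{-1/2}X\Sigma^{-1/2}$. The $k$th exterior power of $X$, divided by its norm, converges to the rank-one projector determined by $O_k$. Hence $h_j'-h_j$ converges to a limit $y_j$, with
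\[
y_1+\dots+y_k=\log|O_k^\top\Sigma^{-1}O_k|,\qquad1\le k\le d.
\]
In particular $\sum_jy_j=0$. The ratio of the Gaussian factors tends to one and all the gaps $h_i-h_j$ diverge. So the density ratio converges almost surely to
\[
\exp\Big\{-\frac12\sum_{i<j}(y_i-y_j)\Big\}=\exp\Big\{-\sum_{k=1}^{d-1}(y_1+\dots+y_k)\Big\}=p_\Sigma(F(O)).
\]
Both the ratio and its limit have mean one. Scheff\'e's lemma completes the proof.
\end{proof}

\end{appendices}

\end{document}
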